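# Kernel and nearest neighbor estimators of a smooth density under unknown coarsening at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** For right censored data a kernel density estimator behaves like the classical estimator computed from the uncensored observations, and its nearest neighbor version has a censoring-free variance. We determine how far this extends to an unknown coarsening at random which leaves every value uncensored with probability at least $\varepsilon>0$. The density is assumed to be $\beta$-Hölder and bounded away from zero on $[0,1]^d$. No smoothness or model is assumed for the mechanism. Put $s=\beta/d$.

(i) If the censored observations are atomless, as with intervals, boxes or missing coordinates, then an undersmoothed nearest uncensored neighbor estimator is asymptotically normal at almost every point, with a censoring-free variance.

(ii) The minimax risk at a given interior point has the classical order $n^{-s/(2s+1)}$ if $\varepsilon\ge1/2$. For coordinates missing at random this holds for every $\varepsilon$.

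(iii) Over all mechanisms the minimax exponent is $\min\{s/(2s+1),\,s^2/(s+\gamma(\varepsilon))\}$, where $\gamma$ is an explicit function which is positive exactly when $\varepsilon<1/2$. The exponent is also found for every $L^q$ loss.

*AMS subject classifications.* Primary 62G07; secondary 62N01, 62C20.

*Key words and phrases.* Censored data, coarsening at random, density estimator, nearest neighbor estimator, information operator, minimax rate.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ with respect to Lebesgue measure $\lambda$ on $\mathcal X=[0,1]^d$. Some of the $X_i$ are seen exactly, and of the others we learn only a set in which they lie. We record an observation as a probability measure $\kappa$ on $\mathcal X$. It is the point mass at $X$ if $X$ is uncensored, and otherwise it is typically the uniform distribution on the reported set.

A *mechanism* is a probability law $Q$ for $\kappa$ such that $\int\kappa\,Q(d\kappa)=\lambda$. We assume that $(X,\kappa)$ has the law

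$$f(x)\,\kappa(dx)\,Q(d\kappa).\tag{1.1}$$

The data $\kappa_1,\dots,\kappa_n$ are then i.i.d. with law $P(d\kappa)=\kappa(f)Q(d\kappa)$, where $\kappa(f)=\int f\,d\kappa$. This is the factorized form of coarsening at random (Heitjan and Rubin (1991); Gill, van der Laan and Robins (1997)). On the point masses $Q$ has a density $\pi(x)$, the probability that the value $x$ is left uncensored. The model includes the following cases.

(a) Right censoring by an independent variable $Y$. A censored $\kappa$ is uniform on $(Y,1]$, and $\pi(x)=\Pr(Y\ge x)$. Double, partly interval and multivariate censoring are described in the same way.

(b) Coordinates missing at random, in any pattern, monotone or not. Here $\kappa$ is a point mass in the observed coordinates and uniform in the others.

(c) Finitely many sets $E$ of positive volume, each reported with a probability $c_E$ whenever it contains $X$. Here $\pi=1-\sum c_E1_E$.

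Throughout, $f$ belongs to the class $\mathcal F$ of densities with $f\ge1/L$ and $\beta$-Hölder norm at most $L$, where $L>1$. The norm includes the supremum norms of the derivatives of all orders $0\le j<\beta$. We put $s=\beta/d$.

For $0<\varepsilon<1$ let $\mathcal Q(\varepsilon)$ be the class of all mechanisms with $\pi\ge\varepsilon$. For $\Lambda\ge1$ let $\mathcal Q(\varepsilon,\Lambda)$ be the subclass in which each $\kappa$ is the product of a point mass in some set of coordinates and a law with density at most $\Lambda$ in the remaining ones. Case (b) has $\Lambda=1$. We call $Q$ *diffuse* if almost every $\kappa$ is either a point mass or atomless. All of (a)–(c) are diffuse.

For right censoring on the line, Földes, Rejtő and Winter (1981) estimated $f$ by smoothing the Kaplan–Meier estimator. Mielniczuk (1985) showed that the result is close to the classical kernel estimator built from the uncensored observations, divided by $\pi(x)$. He deduced that the nearest uncensored neighbor bandwidth gives a variance which does not depend on censoring, and he also proved pointwise convergence in the mean.

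Other schemes have since been treated one at a time; see for example Asgharian, Carone and Fakoor (2012). For general data missing at random, Chérief-Abdellatif and Näf (2026) and Zou, Hu, Kremling and Näf (2026) obtained essentially the complete-data rate in Hellinger distance, for densities on $\mathbb R^d$. Such global results rest on the factorization of the likelihood. This does not settle the estimation of a single functional, for which ignorance of $Q$ can matter (Robins and Ritov (1997)). We know of no published pointwise rate or limit law for density estimators which covers arbitrary mechanisms.

In Section 2 we construct a random function $\tilde f_n$ which takes the place of the Kaplan–Meier measure. It depends on the constants defining the classes but not on $Q$. Let $K$ be a $C^1$ kernel supported in the unit ball $\mathcal B$, with integral one and with vanishing moments of orders $0<j<\beta$. Put $K_h(y)=h^{-d}K(y/h)$ and

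$$\hat f_{n,h}(x)=\int_{\mathcal X}K_h(x-y)\tilde f_n(y)\,dy,\qquad f_n(x)=\hat f_{n,R(n)}(x),\tag{1.2}$$

where $R(n)$ is the distance from $x$ to its $k(n)$th nearest uncensored neighbor. If there is no such neighbor, put $f_n(x)=0$. In Section 3 we show that Mielniczuk's censoring-free limit law holds for $f_n$ at almost every point, under every diffuse $Q\in\mathcal Q(\varepsilon)$, when $k(n)$ grows at least polynomially and undersmooths.

At a prescribed point the reduction to the classical case can fail, and we find exactly when. For $p\ge2$ put

$$\Theta(p)=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$

This function increases continuously and strictly from $\Theta(2)=0$ to the limit $1$. Define $\gamma=\gamma(\varepsilon)\in[0,1/2)$ by

$$\Theta(1/\gamma)^2=\frac{\varepsilon}{1-\varepsilon}\quad(\varepsilon<1/2),\qquad\gamma=0\quad(\varepsilon\ge1/2).\tag{1.3}$$

Theorem 2 in Section 4 states that the minimax risk over $\mathcal F\times\mathcal Q(\varepsilon)$ at an interior point is of order

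$$n^{-s/(2s+1)}\ \text{ if }2s^2>\gamma,\qquad n^{-s^2/(s+\gamma)+o(1)}\ \text{ if }2s^2\le\gamma.$$

Over $\mathcal Q(\varepsilon,\Lambda)$ the first rate always holds. As an example, $\gamma(1/9)=1/4$, so for $\varepsilon=1/9$, $\beta=2$ and $d=8$ the exponent over $\mathcal Q(\varepsilon)$ is $1/8$ instead of $1/6$. If $Q$ is known, weighting the uncensored observations by $1/\pi$ always gives the classical rate. The loss is therefore caused entirely by not knowing a mechanism which the likelihood ignores.

Several ideas are borrowed. Removing bias by Taylor expansion on independent subsamples is familiar in functional estimation (Koltchinskii and Li (2023); compare Robins, Li, Tchetgen and van der Vaart (2008)). The number $\Theta(p)$ is known as the numerical radius of the quarter turn of the real plane $\ell_p^2$ (see Martín and Merí (2009)). The layers in Section 4 imitate radial eigenfunctions on a tree (Figà-Talamanca and Picardello (1983)).

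## 2. A CLASSICAL ANALOGUE FOR $\hat f_{n,h}$

Let $\mathcal Q$ be one of the two classes of mechanisms. Call $p\in[2,\infty)$ *admissible* for $\mathcal Q(\varepsilon)$ if $1/p>\gamma(\varepsilon)$. Call every $p\in[2,\infty)$ admissible for $\mathcal Q(\varepsilon,\Lambda)$. In particular $p=2$ is always admissible.

Fix an admissible $p$ and $0<\eta<1$. Let $m$ be the largest power of two not exceeding $n/\log n$. Constants $C,c$ do not depend on $n$, $f\in\mathcal F$ or $Q\in\mathcal Q$, and $n$ is assumed large. An event is *negligible* if its probability is $O(m^{-a})$ for every $a$, uniformly in $f$ and $Q$. We write $P_m$ for the empirical measure of a subsample of size $m$.

**Lemma 1.** *There are $c_1>0$ and an $\mathcal F$-valued estimator $g$, based on the first $m$ observations, such that $\|f/g-1\|_\infty\le m^{-c_1}$ outside a negligible event.*

*Proof.* Put $\zeta=m^{-s/(2s+2)}$. The class $\mathcal F$ contains a $\zeta$-net in the supremum norm with at most $\exp(C\zeta^{-1/s})$ elements. Let $g$ maximize $P_m\log\kappa(g)$ over the net. By Hoeffding's inequality, outside a negligible event all these averages are within $\zeta$ of their means. Kullback–Leibler divergence dominates squared Hellinger distance, so we then have

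$$\varepsilon\int(\sqrt f-\sqrt g)^2d\lambda\le\int\big(\sqrt{\kappa(f)}-\sqrt{\kappa(g)}\big)^2dQ\le P\log\frac{\kappa(f)}{\kappa(g)}\le C\zeta .$$

Finally, Hölder continuity gives $\|f-g\|_2^2\ge c\|f-g\|_\infty^{2+d/\min(\beta,1)}$. ∎

We condition on such a $g$ and put

$$\tau=m^{-\min(c_1,\,\eta/(4p))},\quad u=f/g-1,\quad\mu=g\lambda,\quad\tilde Q=\kappa(g)Q,\quad\tilde\kappa=\frac{g\kappa}{\kappa(g)},\quad T\phi(\kappa)=\tilde\kappa(\phi).$$

Then $\|u\|_\infty\le\tau$, the Hölder norm of $u$ is bounded, $\int\tilde\kappa\,d\tilde Q=\mu$, and $P=(1+Tu)\tilde Q$. The operator $T$ is a contraction from $L^r(\mu)$ to $L^r(\tilde Q)$ for every $r\ge1$. Norms and inner products on $\mathcal X$ are taken with respect to $\mu$, which is within a factor $L$ of $\lambda$.

Divide $\mathcal X$ into $M\asymp m^{1-\eta}$ equal cubic cells, and let $W$ be the space of functions constant on cells. By the choice of $\tau$,

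$$\big((M/m)^{1/2}\log m\big)^{2/p}\le\tau^3.\tag{2.1}$$

Define $\rho=\rho_\kappa\in W$ by $\langle\rho,w\rangle=Tw(\kappa)$ for $w\in W$. Its value on a cell $E$ is $\tilde\kappa(E)/\mu(E)$. Hence $0\le\rho\le LM$, $\|\rho\|_2^2\le LM$ and $\tilde Q\rho=1$. By duality, for every function $a$ of $\kappa$,

$$\|P[\rho a]\|_r\le2\|a\|_{L^r(\tilde Q)}\qquad(1\le r\le\infty).\tag{2.2}$$

The information operator on $W$ is $A_0w=\tilde Q[\rho\,Tw]$.

**Lemma 2.** *If $p$ is admissible, then $\|A_0w\|_p\ge c\|w\|_p$ for $w\in W$, where $c$ does not depend on $g$ or $M$.*

*Proof for $\mathcal Q(\varepsilon)$.* On the point masses $\tilde Q$ equals $\pi\mu$. Subtract $\varepsilon\mu$ there and divide by $1-\varepsilon$. This gives a probability law $Q'$ with $\int\tilde\kappa\,dQ'=\mu$. Let $(Y,\kappa)$ have the law $\tilde\kappa(dy)Q'(d\kappa)$, and put

$$\vartheta=\sqrt{\varepsilon/(1-\varepsilon)},\qquad a=w(Y),\qquad b=Tw(\kappa)/\vartheta,\qquad z^\sharp=|z|^{p-2}z .$$

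Since $\mathbb E(a\mid\kappa)=\vartheta b$, we have $\mathbb E\,ab^\sharp=\vartheta\,\mathbb E|b|^p$. Therefore

$$\frac{\langle w^\sharp,A_0w\rangle}{(1-\varepsilon)\vartheta}=\vartheta\,\mathbb E|a|^p+\mathbb E\,a^\sharp b=\vartheta\,\mathbb E(|a|^p+|b|^p)+\mathbb E(a^\sharp b-ab^\sharp).$$

By homogeneity, $|a^\sharp b-ab^\sharp|\le\Theta(p)(|a|^p+|b|^p)$. Admissibility means that $\Theta(p)<\vartheta$, so the right side is at least $(\vartheta-\Theta(p))\|w\|_p^p$. Now apply Hölder's inequality to the left side.

*Proof for $\mathcal Q(\varepsilon,\Lambda)$.* The case $p=2$ has just been proved. By the Riesz–Thorin theorem for $A_0^{-1}$ it suffices to treat $p=\infty$.

For $S\subset\{1,\dots,d\}$, an *$S$-slab* is the union of all cells with given positions in the coordinates of $S$. Let $b_S^2$ be the largest $\mu$-average of $w^2$ over an $S$-slab. Take an $S$-slab $E$, put $\psi=w1_E$, and split the integral

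$$\langle\psi,A_0w\rangle=\int T\psi\,Tw\,d\tilde Q$$

according to the set $S'$ of coordinates in which $\kappa$ is a point mass.

If $S'\supset S$, then $\kappa$ is carried by $E$ or by its complement, so $T\psi\,Tw=(T\psi)^2$. These observations include the uncensored ones, and so they contribute at least $\varepsilon\|\psi\|_2^2$.

If $S'\not\supset S$, let $\bar w(y)$ be the Lebesgue average of $w^2$ over the coordinates outside $S'$. Then $(Tw)^2\le C\bar w(y)$ for $\tilde\kappa$-almost all $y$. By the Cauchy–Schwarz inequality for $\tilde\kappa(dy)\tilde Q(d\kappa)$, the contribution of $S'$ is in absolute value at most

$$C\|\psi\|_2\Big(\int_E\bar w\,d\mu\Big)^{1/2}\le C\|\psi\|_2\,\mu(E)^{1/2}\,b_{S\cap S'} .$$

Here we used that the Lebesgue average of $\bar w$ over $E$ equals that of $w^2$ over the $(S\cap S')$-slab containing $E$.

Since $|\langle\psi,A_0w\rangle|\le\|\psi\|_2\,\mu(E)^{1/2}\|A_0w\|_\infty$, we obtain

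$$\varepsilon b_S\le\|A_0w\|_\infty+C\sum_{S''\subsetneq S}b_{S''}.$$

Induction on $|S|$ gives $\|w\|_\infty=b_{\{1,\dots,d\}}\le C\|A_0w\|_\infty$. ∎

Step functions approximate $u$ too poorly when $\beta>1$, so we correct them. Group the cells into cubic blocks of $\ell^d$ cells, choosing $M$ so that this is possible. Let $\Pi\phi\in W$ interpolate $\phi$ at the centers of the cells. For $w\in W$ let $q_w$ be, on each block, the least squares polynomial of degree $<\beta$ fitted to $w$ at these centers. Put $\Gamma w=w+q_w-\Pi q_w$.

After a block is rescaled to the unit cube, the normalized Gram matrix of the monomials has a nonsingular limit as $\ell\to\infty$. Hence for large $\ell$ the difference $|q_w-\Pi q_w|$ is at most $C/\ell$ times the average of $|w|$ over the block. Moreover $\Gamma\Pi$ reproduces polynomials of degree $<\beta$ on each block. With $C$ independent of $\ell$, it follows that

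$$\|\Gamma w-w\|_r\le C\ell^{-1}\|w\|_r\quad(1\le r\le\infty),\qquad\|\Gamma\Pi u-u\|_\infty\le C\ell^\beta M^{-s}.\tag{2.3}$$

Put $Aw=P[\rho\,T\Gamma w]$. By (2.2) and (2.3), $A-A_0$ has norm at most $C(\ell^{-1}+\tau)$ in every $L^r$. Using Lemma 2, fix $\ell$ so large that $A^{-1}$ is bounded in $L^2$ and in $L^p$.

From the second group of $m$ observations form $\hat Aw=P_m[\rho\,T\Gamma w]$. Put $B=\hat A^{-1}$, or $B=0$ if $\hat A$ is singular. We claim that outside a negligible event

$$\|B\|\le C,\qquad\|I-BA\|+\|I-AB\|\le C\tau\qquad\text{in }L^2\text{ and in }L^p.\tag{2.4}$$

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $Z_i$ be independent centered $M\times M$ matrices with $\|Z_i\|\le b$, such that $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $v$. Then

$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le2M\exp\{-t^2/(2v+2bt/3)\}.$$

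The operator $Zw=\rho\,T\Gamma w$ has norm at most $CM$, because $|T\Gamma w|\le CM^{1/2}\|w\|_2$. Also $\mathbb E\|Zw\|_2^2$ and $\mathbb E\|Z^*w\|_2^2$ are at most $CM\|w\|_2^2$. So outside a negligible event $\hat A-A$ has $L^2$ norm at most $(M/m)^{1/2}\log m$.

The scalar Bernstein inequality gives $\|P_m\rho\|_\infty\le3$ outside a negligible event, and then $\hat A-A$ is bounded in $L^\infty$. By interpolation and (2.1), its norms in $L^2$ and $L^p$ are at most $\tau$. This proves (2.4).

Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

$$H(z)=z\,\chi(z/\tau),\qquad N(z)=\frac{z^2}{1+z}\,\chi(z/\tau).$$

Both $G=H$ and $G=N/\tau$ satisfy

$$|G^{(j)}|\le C_j\tau^{1-j}\qquad(j\ge0).\tag{2.5}$$

For $v\in W$ define

$$\Psi(v)=v+B\{P[\rho(1-T\Gamma v+N(T\Gamma v))]-1\}=(I-BA)v+B\{P\rho-1+P[\rho N(T\Gamma v)]\}.$$

By the second form, $\Psi$ has Lipschitz constant $C\tau$ in $L^p$. Further,

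$$P[\rho(1-Tu+N(Tu))]=P[\rho/(1+Tu)]=\tilde Q\rho=1,$$

so (2.3) gives $\|\Psi(\Pi u)-\Pi u\|_p\le CM^{-s}$. Since $H$ is Lipschitz and $H(\Pi u)=\Pi u$,

$$\|\Psi(H(w))-\Pi u\|_p\le C\tau\|w-\Pi u\|_p+CM^{-s}\qquad(w\in W).\tag{2.6}$$

We shall construct estimators whose *means* follow this iteration. Fix an integer $J$, independent of $n$, with $\tau^J\le m^{-1-s}$. Write $[Y]_r=(\mathbb E|Y|^r)^{1/r}$.

**Lemma 3.** *Let $Z$ be a random function on a probability space with measure $\nu$, and let $z=\mathbb EZ$. Suppose that for all $r\ge2$ and $a\in L^2(\nu)$*

$$\Big[\int a(Z-z)\,d\nu\Big]_r\le C_r\|a\|_2\,m^{-1/2},\qquad[\,\sup|Z-z|\,]_r\le C_r\tau^2.\tag{2.7}$$

*For $G$ satisfying (2.5) and independent copies $Z_0,\dots,Z_J$ of $Z$, put*

$$\hat G=\sum_{j=0}^J\frac{G^{(j)}(Z_0)}{j!}\prod_{l=1}^j(Z_l-Z_0).$$

*Then $\sup|\mathbb E\hat G-G(z)|\le C\tau^J$ and $[\,\sup|\hat G|\,]_r\le C_r\tau$. Moreover $\hat G-\mathbb E\hat G$ satisfies the first inequality of (2.7), with new constants.*

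*Proof.* The variable $D=\max_l\sup|Z_l-z|/\tau$ has bounded moments of all orders, and $|\hat G|\le C\tau(1+D)^J$. This gives the second assertion.

Next, $\mathbb E(\hat G\mid Z_0)$ is the Taylor polynomial of $G$ at $Z_0$, evaluated at $z$. It differs from $G(z)$ by at most $C\tau^{-J}\sup|Z_0-z|^{J+1}$, and this bound has $[\,\cdot\,]_r\le C_r\tau^J$. This gives the first assertion.

Finally, decompose $\int a(\hat G-\mathbb E\hat G)\,d\nu$ into martingale differences along $Z_0,\dots,Z_J$. The difference belonging to $Z_0$ is $O(\tau^J\|a\|_2)$ in every moment, by the preceding bound. For $l\ge1$ the function $\hat G$ is affine in $Z_l$. Its slope $e_l$ depends only on the other copies, and $\sup|e_l|\le C(1+D)^J$. The $l$th difference is the conditional expectation, given $Z_0,\dots,Z_l$, of

$$\int ae_l(Z_l-z)\,d\nu .$$

Applying (2.7) conditionally on the other copies shows that this variable has $[\,\cdot\,]_r\le C_r\|a\|_2m^{-1/2}$. ∎

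For the rest of the construction, expectations are conditional on the first $2m$ observations. Call a random element $U$ of $W$ *regular* if

$$[\langle\psi,U-\mathbb EU\rangle]_r\le C_r\|\psi\|_2\,m^{-1/2}\qquad(\psi\in W,\ r\ge2).$$

Taking normalized indicators of cells for $\psi$ and using (2.1), we get

$$[\,\|U-\mathbb EU\|_\infty]_r\le C_rM^{1/r}(M/m)^{1/2}\le C_r\tau^2$$

for large $r$. The final bound then holds for all $r$. Hence Lemma 3 applies to a regular $U$ with $\nu=\mu$, and also to $T\Gamma U$ with $\nu=P$.

One *step* transforms an estimator $U$ into an estimator $U^+$ as follows. Independent copies are obtained by repeating a computation on disjoint subsamples.

1. From $J+1$ independent copies of $U$ form $V=\hat H$.
2. Take independent copies $V_0,\dots,V_J$ of $V$, and form $\hat N$ from $T\Gamma V_0,\dots,T\Gamma V_J$.
3. Let $P'$ be the empirical measure of $m'\ge m$ new observations, and put
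$$U^+=V_0+B\{P'[\rho(1-T\Gamma V_0+\hat N)]-1\}.$$

Start from $0$ and make $J$ steps. The number of subsamples needed does not depend on $n$. Take $m'=m$ except in the last step, which uses all the remaining $n-o(n)$ observations. With $U$ the final result, define

$$\tilde f_n=g\,(1+\Gamma U).$$

The classical analogue of $\hat f_{n,h}$ is

$$\check f_{n,h}(x)=\frac1n\sum_{i=1}^n\delta_iK_h(x-X_i),$$

where $\delta_i$ indicates that $X_i$ is uncensored.

**Theorem 1.** *Let $f\in\mathcal F$, $Q\in\mathcal Q$, and let $p$ be admissible. There is an event $\Omega_m$ with negligible complement on which $\tilde f_n=f+b_m+\xi_n$. The event $\Omega_m$ and the function $b_m$ depend only on $m$ and the first $2m$ observations (besides $f$ and $Q$), and the following hold.*

*(i) $\|b_m\|_p\le Cm^{-(1-\eta)s}$.*

*(ii) Conditionally on these observations, $[\int\phi\,\xi_n\,d\lambda]_r\le C_r\|\phi\|_2\,n^{-1/2}$ for all $\phi\in L^2$ and $r\ge2$.*

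*(iii) Let $Q$ be a fixed diffuse mechanism. For almost every $x$, if $h\to0$ and $h^dm^{1-\eta}\to\infty$, then*

$$\int K_h(x-y)\xi_n(y)\,dy=\frac{\check f_{n,h}(x)-\mathbb E\check f_{n,h}(x)}{\pi(x)}+o_P\big((nh^d)^{-1/2}\big),$$

*where the expectation is unconditional.*

*Proof of (i) and (ii).* Let $\Omega_m$ be the event on which the conclusion of Lemma 1 and (2.4) hold. For $\psi\in W$ we have $\|\psi\|_r\le(LM)^{1/2-1/r}\|\psi\|_2$, and $M\le m'$. For bounded $a$, Rosenthal's inequality therefore gives

$$[(P'-P)(aT\psi)]_r\le C_r\|a\|_\infty\Big(\frac{\|\psi\|_2}{\sqrt{m'}}+\frac{\|\psi\|_r}{m'^{\,1-1/r}}\Big)\le\frac{C_r\|a\|_\infty\|\psi\|_2}{\sqrt{m'}}.\tag{2.8}$$

Suppose that $U$ is regular. Then $V$ is regular by Lemma 3. With $\psi'=B^*\psi$ we have

$$\begin{aligned}\langle\psi,U^+-\mathbb EU^+\rangle={}&(P'-P)T\psi'+(P'-P)\big(T\psi'\,(\hat N-T\Gamma V_0)\big)\\&+\langle\psi,(I-BA)(V_0-\mathbb EV)\rangle+P\big(T\psi'\,(\hat N-\mathbb E\hat N)\big).\end{aligned}\tag{2.9}$$

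The first term is bounded by (2.8). Each of the other three has $[\,\cdot\,]_r\le C_r\tau\|\psi\|_2m^{-1/2}$:

- For the second, apply (2.8) conditionally on the $V_l$ and use the supremum bounds of Lemma 3.
- For the third, use (2.4) and the regularity of $V$.
- For the fourth, use Lemma 3 with $G=N/\tau$.

Thus $U^+$ is regular.

Lemma 3 also gives $\|\mathbb EV-H(\mathbb EU)\|_\infty\le C\tau^J$ and $\|\mathbb EU^+-\Psi(\mathbb EV)\|_p\le C\tau^J$. By (2.6),

$$\|\mathbb EU^+-\Pi u\|_p\le C\tau\|\mathbb EU-\Pi u\|_p+CM^{-s}.$$

After $J$ steps we have $\|\mathbb EU-\Pi u\|_p\le CM^{-s}$, and $\mathbb EU$ does not depend on the size of the last subsample. Put

$$b_m=g(\Gamma\,\mathbb EU-u),\qquad\xi_n=g\,\Gamma(U-\mathbb EU).$$

Then (i) follows from (2.3). Assertion (ii) follows from (2.9) for the last step with $\psi=\Gamma^*\phi$, because $\tau m^{-1/2}=o(n^{-1/2})$.

*Proof of (iii).* Let $\mathcal C$ be the set of censored observations, and let $\mathcal B(x,h)$ denote a closed ball. We first show that for almost every $x$

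$$\int_{\mathcal C}\kappa(\mathcal B(x,h))^2\,dQ=o(h^d).\tag{2.10}$$

The measure

$$E\mapsto\int_{\mathcal C}\int_E\kappa(\mathcal B(y,1/j))\,\kappa(dy)\,dQ$$

has a density $\omega_j\le1$ which decreases in $j$. As $Q$ is diffuse, $\int\omega_j\to0$, and so $\omega_j\to0$ almost everywhere. For $2h\le1/j$ the left side of (2.10) is at most $\int_{\mathcal B(x,h)}\omega_j$. Thus (2.10) follows from Lebesgue's differentiation theorem.

Let $x$ be an interior Lebesgue point of $\pi$ at which (2.10) holds. Put $\phi=K_h(x-\cdot)$ and $\psi_0=\Pi\phi/\pi(x)$. The $o$-terms below are uniform on $\Omega_m$. Since $h^dM\to\infty$, we have $\|\Pi\phi-\phi\|_2=o(h^{-d/2})$. Together with (2.10) this gives

$$\|T\psi_0-\delta\,\phi(X)/\pi(x)\|_{L^2(P)}=o(h^{-d/2}).\tag{2.11}$$

Consequently, uniformly over $w\in W$ with $\|w\|_2\le1$,

$$\langle\psi_0,Aw\rangle=\int\phi\,\Gamma w\,\frac{\pi(1+u)}{\pi(x)}\,d\mu+o(h^{-d/2})=\langle\phi,\Gamma w\rangle+o(h^{-d/2}).$$

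So $\|A^*\psi_0-\Gamma^*\phi\|_2=o(h^{-d/2})$, and (2.4) gives $\|B^*\Gamma^*\phi-\psi_0\|_2=o(h^{-d/2})$. Inserting this and (2.11) into (2.9), we find

$$\int\phi\,\xi_n\,d\lambda=(P'-P)\big(\delta\,\phi(X)\big)/\pi(x)+o_P\big((nh^d)^{-1/2}\big).$$

The measure $P'$ omits only $o(n)$ observations. By Chebyshev's inequality it may be replaced by the empirical measure of the whole sample. ∎

## 3. LIMIT LAWS AND RISK BOUNDS FOR THE ESTIMATORS

**Corollary 1.** *Let $f\in\mathcal F$ and let $Q\in\mathcal Q(\varepsilon)$ be diffuse. Suppose that $n^a\le k(n)=o(n^{2s/(2s+1)})$ for some $a>0$, and construct $\tilde f_n$ with $p=2$ and $\eta<a$. Then for almost every $x$:*

*(i) if $nh^d\asymp k(n)$, then*

$$(nh^d)^{1/2}\big(\hat f_{n,h}(x)-f(x)\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \frac{f(x)}{\pi(x)}\int K^2\Big);$$

*(ii)*

$$k(n)^{1/2}\big(f_n(x)-f(x)\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \operatorname{vol}(\mathcal B)\,f(x)^2\int K^2\Big).$$

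*Proof of (i).* Write $k=k(n)$. The smoothing bias of $f$ is $O(h^\beta)=o(k^{-1/2})$.

Let $b_m^*$ be the Hardy–Littlewood maximal function of $b_m$, and put it equal to zero off $\Omega_m$. Then $\sup_h|K_h*b_m|\le Cb_m^*$ on $\Omega_m$. By the maximal inequality and Theorem 1(i), $\|b_m^*\|_2\le Cm^{-(1-\eta)s}$. Since $\eta<a<2s/(2s+1)$,

$$\int\sum_{m=2^j}m^{2s/(2s+1)}(\log m)\,\mathbb E\,b_m^*(x)^2\,dx<\infty,$$

the sum being over large $j$. As $n\le Cm\log m$, it follows that $b_m^*(x)=o_P(k^{-1/2})$ for almost every $x$.

Theorem 1(iii) applies because $\eta<a$. At Lebesgue points of $\pi$ the variance of $\check f_{n,h}(x)$ is asymptotic to $\pi(x)f(x)\int K^2/(nh^d)$. Lindeberg's theorem completes the proof.

*Proof of (ii).* Define $h_n$ by $n\operatorname{vol}(\mathcal B)h_n^d\,\pi(x)f(x)=k$. The number of uncensored observations in $\mathcal B(x,th_n)$ is binomial with mean asymptotic to $t^dk$. Hence $R(n)/h_n\to1$ in probability, and both bias bounds above remain valid for the bandwidth $R(n)$.

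We have $\|\partial_hK_h\|_2\le Ch^{-1-d/2}$. Integrating the bound of Theorem 1(ii) over $h$ gives, for $0<t<1/2$,

$$\mathbb E\Big(1_{\Omega_m}\sup_{|h/h_n-1|\le t}\big|(K_h-K_{h_n})*\xi_n(x)\big|\Big)\le Ct\,(nh_n^d)^{-1/2}.$$

Therefore $f_n(x)-\hat f_{n,h_n}(x)=o_P(k^{-1/2})$, and (ii) follows from (i). ∎

For $d=1$ the variance in (ii) is $2f(x)^2\int K^2$, the value found by Mielniczuk for right censoring.

**Corollary 2.** *Let $p$ be admissible for $\mathcal Q$ and let $\mathcal B(x,h)\subset\mathcal X$. If $\hat f_{n,h}(x)$ is truncated to $[0,L]$, then uniformly on $\mathcal F\times\mathcal Q$*

$$\mathbb E|\hat f_{n,h}(x)-f(x)|\le C\big(h^\beta+(nh^d)^{-1/2}+m^{-(1-\eta)s}h^{-d/p}\big).$$

*Proof.* The three terms bound the smoothing bias, the contribution of $\xi_n$, and, by Hölder's inequality, the contribution of $b_m$. The complement of $\Omega_m$ adds $O(1/n)$. ∎

**Corollary 3.** *Let $p$ be admissible for $\mathcal Q$, let $\eta>0$ be small and $1\le q\le\infty$. There is an estimator $f^*$ such that uniformly on $\mathcal F\times\mathcal Q$*

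$$\mathbb E\|f^*-f\|_q\le C\big(n^{-s/(2s+1)+\eta}+n^{-(1-2\eta)s(s+1/q)/(s+1/p)}\big).$$

*Proof.* Put $r_n=n^{-s/(2s+1)+\eta}$ and $t_n=n^{-(1-2\eta)s}$. Let $\mathcal P$ be the orthogonal projection in $L^2(\lambda)$ onto piecewise polynomials of degree $<\beta$ on a grid of side $h\asymp n^{-1/(2\beta+d)}$. It is bounded in $L^p$, and $\|\mathcal Pf-f\|_\infty=o(r_n)$.

Apply Theorem 1(ii) with large $r$ to the $O(h^{-d})$ local orthonormal polynomials. With probability $1-O(1/n)$ we then have $\|\mathcal P\xi_n\|_\infty\le r_n/4$ and $\|\mathcal Pb_m\|_p\le t_n$. On this event every $f'$ with $\|f'-f\|_\infty\le r_n/2$ satisfies

$$\big\|(|\mathcal P\tilde f_n-f'|-r_n)_+\big\|_p\le t_n.\tag{3.1}$$

Let $f^*$ be the first element of a finite $r_n/2$-net in $\mathcal F$ which satisfies (3.1), and put $f^*=1$ if there is none. On the same event the difference $D=f^*-f$ satisfies $\|(|D|-2r_n)_+\|_p\le2t_n$.

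The Hölder norm of $D$ is bounded. On a cube of volume $v$, Taylor approximation and the equivalence of norms on polynomials give

$$|D|\le C(v^s+r_n+t_nv^{-1/p}).$$

Choose $v$ with $v^{s+1/p}=t_n$. Then $(|D|-Cr_n)_+$ has supremum $O(v^s)$ and $L^p$ norm $O(v^{s+1/p})$. Its $L^q$ norm is therefore $O(v^{s+1/q})$ for $q\ge p$. For $q<p$ this norm is $O(t_n)=O(r_n)$. ∎

## 4. THE EXACT EXPONENT OF CONVERGENCE IN THE MEAN

For an interior point $x$ put

$$\mathcal R_n(\mathcal Q)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\,Q\in\mathcal Q}\mathbb E|\hat f(x)-f(x)|,$$

where the infimum is over all estimators. Define $\mathcal R_{n,q}(\mathcal Q)$ in the same way for the loss $\|\hat f-f\|_q$.

**Theorem 2.** *Let $0<\varepsilon<1$, $s=\beta/d$, and let $\gamma$ be given by (1.3).*

*(i) If $2s^2>\gamma$, in particular if $\varepsilon\ge1/2$ or $\beta\ge d/2$, then*

$$\mathcal R_n(\mathcal Q(\varepsilon))\asymp n^{-s/(2s+1)}.$$

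*The same holds for $\mathcal R_n(\mathcal Q(\varepsilon,\Lambda))$ for all $s$, $\varepsilon$ and $\Lambda$.*

*(ii) If $2s^2\le\gamma$, then*

$$\mathcal R_n(\mathcal Q(\varepsilon))=n^{-s^2/(s+\gamma)+o(1)}.$$

*(iii) For $1\le q\le\infty$,*

$$\mathcal R_{n,q}(\mathcal Q(\varepsilon))=n^{-e_q+o(1)},\qquad e_q=\min\Big\{\frac s{2s+1},\ \frac{s(s+1/q)}{s+\gamma}\Big\}.$$

The lower bounds rest on the following lemma. Let $\omega$ be a smooth function supported in the interior of the unit cube, with $0\le\omega\le1$ and $\omega=1$ at the center. We use the same letter for its rescaled copy on any other cube. The letters $M,J,N,u,c$ now get new meanings.

**Lemma 4.** *Let $\varepsilon<1/2$, $p>1/\gamma$ and $\eta>0$. Put $M=\lceil n^{1+\eta}\rceil$ and $v=M^{-s/(s+1/p)}$. For large $n$ there is a prior on $\mathcal F\times\mathcal Q(\varepsilon)$, using only mechanisms of type (c), with the following properties. On the cube of volume $v$ centered at $x$,*

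$$f=1+\sigma\Delta\omega,$$

*where $\Delta\asymp v^s$ and $\sigma$ is a symmetric random sign. Every rule for guessing $\sigma$ from the sample errs with probability at least $1/2-o(1)$.*

*Proof.* The bump at $x$ will be cancelled in the law of the data by a lower and wider bump, this one by the next, and so on. The last bumps are low enough to be cut into more than $n$ parts with hidden signs.

*Constants.* By (1.3) and continuity there is $t\in(0,1)$ such that $\alpha=t^p$ is rational and

$$\theta=\frac{t-t^{p-1}}{1+t^p}>\sqrt{\frac\varepsilon{1-\varepsilon}}.$$

Put $\pi_*=\theta^2/(1+\theta^2)>\varepsilon$ and $c=(1-\pi_*)/(1+\alpha)$. Then $\theta<t$ and

$$\pi_*=ct\theta-\alpha c\theta/t.\tag{4.1}$$

With small positive constants $c_2,c_3$ to be chosen, put

$$\Delta=c_2v^s,\qquad V_j=v\alpha^{-2j},\qquad a_j=(-t^2)^j\Delta .$$

Thus $|a_j|=\Delta(v/V_j)^{1/p}$. Let $N$ be the last index with $V_N\le c_3$. Fix an integer $J$ with $J\eta>1+\eta$, and put $j_0=N-J$. This is positive for large $n$.

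*The densities.* For $0\le j\le j_0$, *layer* $j$ consists of two cubes of volume $V_j$, labelled $e=\pm1$. For $j_0<j\le N$ it consists of $2M$ cubes of volume $V_j/M$, labelled $(i,e)$ with $1\le i\le M$.

Center the cube $e=1$ of layer $0$ at $x$. The total volume of all the cubes is $O(c_3)$. For small $c_3$ the other cubes can therefore be placed disjointly: round their sides up to powers of two, and pack them in decreasing order into a fixed dyadic cube away from $x$.

Let $\sigma$ and $\sigma_{ij}$ $(1\le i\le M,\ j_0<j\le N)$ be independent symmetric signs. Put $\sigma_{ij}=\sigma$ for $j\le j_0$. Define $u=e\sigma_{ij}a_j\omega$ on each cube and $u=0$ elsewhere. Then $\int u=0$.

The Hölder norm of $u$ is at most $C\Delta v^{-s}=Cc_2$ on the layers $j\le j_0$. On the remaining layers $V_j\asymp1$, and the norm is at most $C\Delta v^{1/p}M^s=Cc_2$. So $f=1+u$ belongs to $\mathcal F$ if $c_2$ is small.

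Split the unit cube into $n^2$ sets of equal volume, on the $l$th of which $\omega_{l-1}\le\omega\le\omega_l$, where $0=\omega_0\le\dots\le\omega_{n^2}=1$. Transfer this partition to all the cubes. In the layers $j\le j_0$ split each set further into $M$ parts of equal volume, indexed by $i$. Every layer $j$ now consists of *pieces* $D(j,i,e,l)$ of volume $V_j/(Mn^2)$. The pieces with a given $i$ form *column* $i$, whose volume is at most $1/M$.

Let $u^\circ=e\sigma_{ij}a_j\omega_l$ on $D(j,i,e,l)$, and $u^\circ=0$ elsewhere. Then $1+u^\circ$ is a density and $\|u-u^\circ\|_1\le n^{-2}$. Under any mechanism, replacing $1+u$ by $1+u^\circ$ changes the law of the sample by at most $1/n$ in total variation. We make this replacement.

*The mechanisms.* Write $\alpha=b'/b$ with positive integers $b',b$, and split each piece once and for all into $b$ parts of equal volume. For $j<N$, a *link from layer $j$* is a set

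$$E=D(j,i,e,l)\cup D',$$

where $D'$ is a union of $b'$ parts of $D(j+1,i,e',l)$ and $e'\sigma_{i,j+1}=e\sigma_{ij}$. Give each link the weight $c_E=c/\binom b{b'}$. The links from layer $j$ then cover each point of layer $j$ with total weight $c$, and each point of layer $j+1$ with total weight $\alpha c$.

We also use the sets $E=D(0,i,1,l)\cup D(0,i,-1,l)$, with weight $c_E=\alpha c(1-\theta/t)$.

By (4.1), the function $\pi^\circ=1-\sum c_E1_E$ equals $ct\theta$ on layer $0$, $\pi_*$ on the layers $0<j<N$, $1-\alpha c$ on layer $N$, and $1$ elsewhere. It is at least $\pi_*$ and does not depend on the signs.

Let $u_E$ be the average of $u^\circ$ over $E$. It vanishes for sets of the second kind. The two parts of a link have volumes in the ratio $\alpha:1$, and

$$\frac{\alpha a_j+a_{j+1}}{1+\alpha}=-t\theta\,a_j=\frac\theta t\,a_{j+1}.$$

So for a link, $u_E$ is $-t\theta$ times the value of $u^\circ$ on its part in layer $j$, and $\theta/t$ times the value on its part in layer $j+1$. With (4.1) this gives

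$$\sum_Ec_Eu_E1_E=-\pi^\circ u^\circ\qquad\text{outside layer }N.\tag{4.2}$$

Let $Q$ report a set $E$ containing $X$ with probability $c_E(1-u_E)$, and report $X$ itself otherwise. This is a mechanism of type (c). For large $n$,

$$\pi=\pi^\circ+\sum_Ec_Eu_E1_E\ge\pi_*-\Delta\ge\varepsilon .$$

*The likelihood.* By (4.2), outside layer $N$ the uncensored observations have density

$$\pi(1+u^\circ)=\pi^\circ\big(1-(u^\circ)^2\big),$$

which does not depend on the signs. In layer $N$ and column $i$ their density depends on the signs only through $\sigma_{iN}$.

A set $E$ used by $Q$ is observed with probability $c_E\lambda(E)(1-u_E^2)$, and this number does not depend on the signs either. An observed link from layer $j$ in column $i$ therefore reveals the product $\sigma_{ij}\sigma_{i,j+1}=ee'$ and nothing more.

Suppose that every column $i$ has an index $j_i\in\{j_0,\dots,N-1\}$ such that no link from layer $j_i$ in that column is observed. Reverse $\sigma$ and all $\sigma_{ij}$ with $j\le j_i$. This preserves the prior, all revealed products and all $\sigma_{iN}$, and hence the likelihood. For such a sample the posterior law of $\sigma$ is uniform.

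If the supposition fails, then some column contains at least $J$ of the variables $X_1,\dots,X_n$. The probability of this is at most $M(2n/M)^J$, which tends to zero by the choice of $J$. ∎

*Proof of Theorem 2.* Both classes contain the mechanism without censoring. The classical lower bound of order $n^{-s/(2s+1)}$, obtained by perturbing the uniform density, therefore holds at a point and in every $L^q$ (see Tsybakov (2009), Chapter 2, for the method).

For (i), choose an admissible $p$ with $1/p<2s^2$, and take $h^d=n^{-1/(2s+1)}$ in Corollary 2. Since

$$s-\frac1{p(2s+1)}>\frac s{2s+1},$$

the last term of that bound is of smaller order than the first two when $\eta$ is small.

For the upper bound in (ii), take $h^d=n^{-s/(s+\gamma)}$. Then $h^\beta=n^{-s^2/(s+\gamma)}$, and

$$(nh^d)^{-1/2}=n^{-\gamma/(2(s+\gamma))}\le h^\beta .$$

The exponent of the last term in Corollary 2 tends to $-s^2/(s+\gamma)$ as $1/p\downarrow\gamma$ and $\eta\downarrow0$. The same passage to the limit in Corollary 3 gives the upper bound in (iii).

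If $\varepsilon\ge1/2$, then $e_q=s/(2s+1)$ and nothing remains to be proved. Let $\varepsilon<1/2$. Any estimator yields a guess of $\sigma$ in Lemma 4: choose the nearer of $1\pm\Delta\omega$, either at $x$ or in $L^q$ of the cube centered at $x$. Hence $\mathcal R_n$ is at least a constant times $v^s$, and $\mathcal R_{n,q}$ is at least a constant times $v^{s+1/q}$, where $v\asymp n^{-(1+\eta)s/(s+1/p)}$. Letting $1/p\uparrow\gamma$ and $\eta\downarrow0$ completes the proof. ∎

**Remark.** We have not determined the factors $n^{o(1)}$ in Theorem 2. The estimator $\tilde f_n$ uses a large, though fixed, number of subsamples, and it is meant to show what is attainable rather than for use in small samples. The mechanisms of Lemma 4 are diffuse, but they change with $n$ and are tailored to the point $x$, so they do not conflict with Corollary 1.
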